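\documentclass[aip,jmp,preprint]{revtex4-1}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Gaussian optimizers for the Wehrl entropy under curvature bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Thermal Gaussian states minimize the Wehrl entropy of $n$ harmonic oscillators at fixed von Neumann entropy.
We prove that this property follows from a curvature bound, and needs neither symmetry nor a decomposition into modes.
For any smooth weight $\varphi$ on $\mathbb{C}^n$ with $\Delta\varphi\le\Delta|z|^2$, any state of the associated Fock space has at least the Wehrl entropy of the $n$-mode thermal Gaussian state with the same von Neumann entropy.
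We determine the equality cases with finite entropy.
The inequality extends to line bundles with the same curvature bound on complete K\"ahler manifolds with nonnegative Ricci curvature and asymptotic volume ratio $\theta>0$, with the optimal additive constant $\ln\theta$.
On any compact K\"ahler manifold with a prequantum line bundle, the constrained minimum of the rescaled Wehrl entropy tends to the Gaussian value in the semiclassical limit.
Finally, for the above weights and $n=1$ we prove a majorization theorem, which gives sharp bounds for all the partial sums of the eigenvalues of localization operators.
\end{abstract}
\maketitle

\section{Introduction}
A measurement in the coherent states turns a quantum state $\hat\rho$ into a probability density on the classical phase space, the Husimi function.
Its entropy is the Wehrl entropy $W(\hat\rho)$ \cite{wehrl}.
For $n$ harmonic oscillators, Lieb proved that $W(\hat\rho)\ge n$ \cite{lieb}.
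De Palma for one mode \cite{dp}, and De Palma, Trevisan and Giovannetti for any number of modes \cite{dtg}, found how this bound grows with the von Neumann entropy $S(\hat\rho)$:
\begin{equation}\label{eq:intro}
W(\hat\rho)\ge n\,f\left(S(\hat\rho)/n\right)\;,\qquad f(x):=\ln\left(g^{-1}(x)+1\right)+1\;.
\end{equation}
Here $g(E):=(E+1)\ln(E+1)-E\ln E$, and thermal Gaussian states achieve equality.
The related conjecture for the output entropy of multimode Gaussian attenuators is addressed in the recent Refs. \cite{epni,bm}.

Harmonic oscillators are the simplest of many quantum systems whose wave functions are holomorphic.
In the Bargmann representation, their Hilbert space consists of the entire functions that are square integrable against $e^{-|z|^2}$.
Replacing $|z|^2$ with a generic weight $\varphi$ gives, for $n=1$, the zero modes of an electron in the nonuniform magnetic field $\Delta\varphi/2$ \cite{ac}.
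Replacing $\mathbb{C}^n$ with a K\"ahler manifold gives spins and the other systems of geometric quantization.

Sharp bounds for the Wehrl entropy without the entropy constraint are known for several of these systems \cite{ls,kulikov,knot}.
The methods that do not need symmetry are based on the logarithmic Sobolev inequality \cite{carlen1,luo} or on the isoperimetric inequality \cite{nt,knot}.
They use a differential inequality that all Husimi functions satisfy, so they cannot detect the entropy of the state.
The results that do depend on the spectrum concern homogeneous phase spaces: the plane \cite{dp,abreu1}, its tensor powers \cite{dtg} and the sphere \cite{abreu2}.
In particular, Ref. \cite{dtg} proves \eqref{eq:intro} by induction on the modes, while for a generic weight the Hilbert space is not a tensor product of modes.

We show that \eqref{eq:intro} is the model case of a curvature comparison theorem.
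Our proof treats all the dimensions at once and does not use the one-mode result.

In \autoref{sec:setup}, we define the Wehrl entropy on a curved phase space.

In \autoref{sec:fisher}, we bound the entropy of a matrix-valued density in terms of its Fisher information (Theorem \ref{thm:fisher}).
Bounds of this type go back to Stam \cite{stam} and Efroimovich \cite{efr}, and quantum versions appear in Refs. \cite{ks,dh,glmm}.
The densities that we need have rank one, and their entropy production under the heat flow is in general infinite.
We decompose this entropy production into a one-parameter family of Fisher informations, and control each of them separately.

In \autoref{sec:main}, we apply this bound to the purification of a state, and prove the comparison theorem on complete K\"ahler manifolds with Ricci curvature bounded below (Theorem \ref{thm:main}).

In \autoref{sec:flat}, we deduce \eqref{eq:intro} for any smooth weight on $\mathbb{C}^n$ with $\Delta\varphi\le4n$, and prove that equality at finite entropy forces both the system and the state to be Gaussian (Theorem \ref{thm:flat}).
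Only the trace of the curvature is constrained, and only from above.

In \autoref{sec:kahler}, we consider manifolds with nonnegative Ricci curvature and Euclidean volume growth (Theorem \ref{thm:ricci}), and the semiclassical limit on compact manifolds (Theorem \ref{thm:compact}).

In \autoref{sec:maj}, we prove for $n=1$ and $\Delta\varphi\le4$ that any Husimi function is majorized by that of the passive oscillator state with the same spectrum (Theorem \ref{thm:maj}).

We conclude in \autoref{sec:concl}, and prove three auxiliary Lemmas in Appendix \ref{app}.

\section{Curved phase spaces}\label{sec:setup}
Let $M$ be a connected complete K\"ahler manifold of complex dimension $n$, with Laplace--Beltrami operator $\Delta$ and with
\begin{equation}
\mathrm{Ric}\ge-2K\;,\qquad K\ge0\;.
\end{equation}
All integrals and densities on $M$ refer to the measure $\mathrm{d}\mu:=\mathrm{dvol}/\pi^n$.
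We write pointwise formulas in holomorphic coordinates where the metric at the given point is Euclidean, so that $\Delta=4\sum_j\partial_j\bar\partial_j$.
For a $(1,0)$-form $\alpha=\sum_j\alpha_j\,\mathrm{d}z_j$ we put $|\alpha|^2:=\sum_j|\alpha_j|^2$ and $\dv\alpha:=\sum_j\nabla_{\bar\jmath}\,\alpha_j$.
If either $\alpha$ or the function $u$ has compact support,
\begin{equation}\label{eq:parts}
\int\sum_j\bar\alpha_j\,\partial_ju\dd\mu=-\int\overline{\dv\alpha}\;u\dd\mu\;.
\end{equation}

Let $L$ be a holomorphic line bundle on $M$ with a smooth Hermitian metric.
In a local holomorphic frame, a section is a function $\psi$ with squared length $|\psi|^2e^{-\varphi}$.
A change of frame adds a pluriharmonic function to $\varphi$, hence $\Delta\varphi$ is globally defined.
It is proportional to the trace of the curvature of $L$.
Our Hilbert space $\mathcal{H}_L$ consists of the square-integrable holomorphic sections of $L$.
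For the trivial bundle on $\mathbb{C}^n$ with weight $\varphi$, we call it the weighted Fock space $\mathcal{H}_\varphi$.

\begin{defn}[Wehrl entropy]
Let $\hat\rho=\sum_{k\ge0}p_k|\psi_k\rangle\langle\psi_k|$ be the spectral decomposition of a state on $\mathcal{H}_L$.
Its Husimi function is the probability density
\begin{equation}
Q_{\hat\rho}:=\sum_kp_k\,|\psi_k|^2\,e^{-\varphi}\;,
\end{equation}
and its Wehrl entropy is $W(\hat\rho):=H(Q_{\hat\rho})$.
Here $H(u):=-\int u\ln u\dd\mu$, and we put $H(u):=+\infty$ if the positive part of $-u\ln u$ is not integrable.
\end{defn}

The Husimi function determines the state, since the kernel $\sum_kp_k\,\psi_k(z)\overline{\psi_k(w)}$ is holomorphic in $(z,\bar w)$ and is therefore determined by its diagonal.
For $\varphi=|z|^2$ on $\mathbb{C}^n$ we recover $n$ oscillators, with the normalized monomials as Fock basis.
The thermal Gaussian state $\hat\omega_E^{\otimes n}$ with energy $E$ per mode has
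\begin{equation}\label{eq:thermal}
Q(z)=\frac{e^{-|z|^2/(E+1)}}{(E+1)^n}\;,\qquad S=n\,g(E)\;,\qquad W=n\left(\ln(E+1)+1\right)\;.
\end{equation}

The geometry of $M$ will enter through the heat semigroup $P_t:=e^{t\Delta/4}$.
Its kernel $h_t(x,y)$ is positive, symmetric, has integral one in $y$, and for fixed $t>0$ is bounded when $x$ ranges in a compact set \cite{ly}.
We define
\begin{equation}
\tau(t):=\int_0^te^{Kt'}\dd t'\;,\qquad\delta(t):=\inf_{x\in M}H\left(h_t(x,\cdot)\right)-n\ln\left(e\,\tau(t)\right)\;.
\end{equation}
On $\mathbb{C}^n$ we have $K=0$ and $h_t(x,y)=t^{-n}e^{-|x-y|^2/t}$, hence $\tau(t)=t$ and $\delta(t)=0$.

\section{Entropy and Fisher information}\label{sec:fisher}
Let $A\ge0$ be a $d\times d$ matrix with eigenvalues $a_k$, and let $0<s<1$.
Writing matrices in an eigenbasis of $A$, we define
\begin{align}
q_{A,s}(Y)&:=s\Tr\left[Y^\dag AY\right]+(1-s)\Tr\left[YAY^\dag\right]=\sum_{k,l}\left(s\,a_k+(1-s)\,a_l\right)|Y_{kl}|^2\;,\\
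\|X\|_{A,s}^2&:=\sup_Y\left(2\,\mathrm{Re}\Tr\left[Y^\dag X\right]-q_{A,s}(Y)\right)=\sum_{k,l}\frac{|X_{kl}|^2}{s\,a_k+(1-s)\,a_l}\;,\label{eq:norm}
\end{align}
with $0/0:=0$.
These quadratic forms appear in the integral representation of the monotone quantum metrics \cite{petz,lr}.
For a matrix-valued $(1,0)$-form $Y$ we put $q_{A,s}(Y):=\sum_jq_{A,s}(Y_j)$.

\begin{defn}[Fisher information]
A matrix-valued density is a smooth map $\sigma$ from $M$ to the positive semidefinite $d\times d$ matrices such that $\bar\sigma:=\int\sigma\dd\mu$ has unit trace.
Its entropy and its Fisher informations are
\begin{equation}
H(\sigma):=-\int\Tr\left[\sigma\ln\sigma\right]\mathrm{d}\mu\;,\qquad J_s(\sigma):=\int\sum_j\|\partial_j\sigma\|_{\sigma,s}^2\dd\mu\;.
\end{equation}
\end{defn}

We put $\sigma_t:=P_t\sigma$.
Restricting all the matrices to the support of $\bar\sigma$, we can assume that $\bar\sigma$ is invertible.
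Since $h_t>0$, the matrix $\sigma_t(x)$ is then invertible for any $x$ and any $t>0$.

\begin{lem}[Stam inequality on K\"ahler manifolds]\label{lem:stam}
Let $\sigma$ be a compactly supported matrix-valued density with $J:=J_s(\sigma)<\infty$.
Then, for any $t>0$
\begin{equation}\label{eq:stam}
J_s(\sigma_t)\le\frac{e^{Kt}\,J}{1+\tau(t)\,J/n}\;.
\end{equation}
\begin{proof}
Let $Y$ be a smooth compactly supported matrix-valued $(1,0)$-form.
Let $Y_t$ be its entrywise evolution under the heat flow of Lemma \ref{lem:forms} of Appendix \ref{app}, so that $R:=\dv Y_t=P_t\dv Y$.
From \eqref{eq:parts} and the symmetry of $P_t$,
\begin{equation}
\ell:=\int\sum_j\Tr\left[Y_j^\dag\,\partial_j\sigma_t\right]\mathrm{d}\mu=-\int\Tr\left[R^\dag\sigma\right]\mathrm{d}\mu=\int\sum_j\Tr\left[(Y_t)_j^\dag\,\partial_j\sigma\right]\mathrm{d}\mu\;.
\end{equation}
We apply the Cauchy--Schwarz inequality to the last two expressions.
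Since $|\Tr[R^\dag\sigma]|^2\le q_{\sigma,s}(R)\Tr\sigma$, we get
\begin{equation}\label{eq:cs}
|\ell|^2\le\int q_{\sigma,s}(R)\dd\mu\;,\qquad|\ell|^2\le J\int q_{\sigma,s}(Y_t)\dd\mu\;.
\end{equation}

For fixed $x$, the form $q_{\sigma(x),s}$ is a finite sum of squared moduli of linear functionals.
Each of these functionals sends $Y$ to a scalar $(1,0)$-form.
Applying Lemma \ref{lem:forms} to these forms at the point $x$ and summing,
\begin{equation}
q_{\sigma(x),s}(Y_t(x))+\frac{\tau(t)}{n}\,q_{\sigma(x),s}(R(x))\le e^{Kt}\int h_t(x,y)\,q_{\sigma(x),s}(Y(y))\dd\mu(y)\;.
\end{equation}
We integrate over $x$.
Since $q_{A,s}$ is linear in $A$, we get from \eqref{eq:cs}
\begin{equation}\label{eq:test}
|\ell|^2\left(1+\tau(t)\,J/n\right)\le e^{Kt}\,J\int q_{\sigma_t,s}(Y)\dd\mu\;.
\end{equation}

Finally, we choose $Y=\chi\,Y^*$, where $0\le\chi\le1$ is a smooth cutoff and $Y^*$ is the smooth solution of $s\,\sigma_tY_j^*+(1-s)\,Y_j^*\sigma_t=\partial_j\sigma_t$.
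Then
\begin{equation}
\ell=\int\chi\sum_j\|\partial_j\sigma_t\|^2_{\sigma_t,s}\dd\mu\ge\int q_{\sigma_t,s}(Y)\dd\mu\;.
\end{equation}
From \eqref{eq:test}, $\ell$ is at most the right-hand side of \eqref{eq:stam}, and the claim follows for $\chi\uparrow1$.
\end{proof}
\end{lem}

\begin{thm}[entropy from Fisher information]\label{thm:fisher}
Let $\sigma$ be a compactly supported matrix-valued density with $J_s(\sigma)<\infty$ for any $0<s<1$.
Then, for any $t>0$
\begin{equation}
H(\sigma)-S(\bar\sigma)\ge\delta(t)+n-n\int_0^1\ln\left(\frac{J_s(\sigma)}{n}+\frac{1}{\tau(t)}\right)\mathrm{d}s\;.
\end{equation}
\begin{proof}
From Lemma \ref{lem:debruijn} of Appendix \ref{app}, Lemma \ref{lem:stam} and $\tau'(t)=e^{Kt}$,
\begin{equation}\label{eq:upper}
H(\sigma_t)\le H(\sigma)+n\int_0^1\ln\left(1+\tau(t)\,J_s(\sigma)/n\right)\mathrm{d}s\;.
\end{equation}
The relative entropy $D(A\|B)=\Tr[A(\ln A-\ln B)]$ is homogeneous and jointly convex \cite{lindblad}.
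Hence, for any $y\in M$
\begin{align}
D\left(\sigma_t(y)\,\|\,\bar\sigma\right)&\le\int D\left(h_t(x,y)\,\sigma(x)\,\|\,\sigma(x)\right)\mathrm{d}\mu(x)\nonumber\\
&=\int h_t(x,y)\ln h_t(x,y)\,\Tr\sigma(x)\dd\mu(x)\;.
\end{align}
We integrate over $y$.
The integrals can be exchanged because $h_t$ is bounded for $x$ in the support of $\sigma$.
Since $\int\sigma_t\dd\mu=\bar\sigma$, we get
\begin{equation}
H(\sigma_t)-S(\bar\sigma)\ge\inf_xH(h_t(x,\cdot))=\delta(t)+n+n\ln\tau(t)\;,
\end{equation}
and the claim follows from \eqref{eq:upper}.
\end{proof}
\end{thm}

\section{Comparison theorem for the Wehrl entropy}\label{sec:main}
The link between Theorem \ref{thm:fisher} and thermal Gaussian states is the identity
\begin{equation}\label{eq:gint}
g(E)=\int_0^1\ln\left(1+\frac{E}{1-s}\right)\mathrm{d}s\;.
\end{equation}

\begin{thm}[curvature comparison]\label{thm:main}
Let $M$ be a connected complete K\"ahler manifold with $\mathrm{Ric}\ge-2K$, and let $L$ be a Hermitian holomorphic line bundle with $\Delta\varphi\le4nb$ for some $b>0$.
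Then, for any state $\hat\rho$ on $\mathcal{H}_L$ and any $t>0$ with $\delta(t)>-\infty$,
\begin{equation}\label{eq:main}
W(\hat\rho)\ge n\,f\left(S(\hat\rho)/n\right)-n\ln\left(b+\frac{1}{\tau(t)}\right)+\delta(t)\;,
\end{equation}
where $f$ is defined in \eqref{eq:intro} and $f(\infty):=\infty$.
\begin{proof}
We can assume $W(\hat\rho)<\infty$.
We will apply Theorem \ref{thm:fisher} twice: to a rank-one density built from a purification of $\hat\rho$, and to its trace.

\emph{Truncation.}
Since $M$ is complete, there are smooth compactly supported functions $0\le\eta_m\le1$ with $\eta_m\to1$ pointwise and $|\partial\eta_m|\le1/m$.
Let $\Psi_m:=(\sqrt{p_k}\,\psi_k)_{k<m}$, padded with zeros if needed.
It is a holomorphic section of $L\otimes\mathbb{C}^m$.
Below, brackets and norms are pointwise and include the factor $e^{-\varphi}$.
For large $m$ we define
\begin{equation}
v_m:=\langle\Psi_m|\Psi_m\rangle\;,\quad Z_m:=\int\eta_m^2v_m\dd\mu\;,\quad\sigma^{(m)}:=\frac{\eta_m^2}{Z_m}\,|\Psi_m\rangle\langle\Psi_m|\;,\quad u_m:=\Tr\sigma^{(m)}\;.
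\end{equation}
The density $\sigma^{(m)}$ has rank at most one, hence $H(\sigma^{(m)})=H(u_m)$.
We have $Z_mu_m\le Q_{\hat\rho}$, $Z_mu_m\to Q_{\hat\rho}$ pointwise, and $Z_m\to1$.
Moreover,
\begin{equation}\label{eq:limits}
\limsup_mH(u_m)\le W(\hat\rho)\;,\qquad\liminf_mS\left(\bar\sigma^{(m)}\right)\ge S(\hat\rho)\;.
\end{equation}
The first inequality follows from Fatou's lemma.
Indeed, $-Z_mu_m\ln(Z_mu_m)$ is at most $-Q_{\hat\rho}\ln Q_{\hat\rho}$ where $Q_{\hat\rho}\le1/e$, and at most $1/e$ on the remaining set, which has finite measure.
For the second one, the states $\bar\sigma^{(m)}$ converge entrywise, hence in trace norm, to the diagonal state with entries $p_k$, and $S$ is lower semicontinuous.

\emph{Fisher information.}
We drop the index $m$ on $\eta$, $\Psi$, $v$, $Z$, $\sigma$ and $u$.
Let $D_j:=\partial_j-\partial_j\varphi$ be the Chern connection.
Since $\Psi$ is holomorphic,
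\begin{equation}
\partial_j\sigma=\frac{\eta}{Z}\,|\Xi_j\rangle\langle\Psi|\;,\qquad\Xi_j:=\eta\,D_j\Psi+2\,(\partial_j\eta)\,\Psi\;.
\end{equation}
This derivative vanishes where $u=0$.
Where $u>0$, we choose an orthonormal basis of $\mathbb{C}^m$ with first vector proportional to $\Psi$.
Only the first column of $\partial_j\sigma$ can be nonzero.
Its squared norm is $u\,|\Xi_j|^2/Z$, and its first entry is $\Tr\partial_j\sigma=\partial_ju$.
From \eqref{eq:norm},
\begin{equation}
\|\partial_j\sigma\|^2_{\sigma,s}=\frac{|\partial_ju|^2}{u}+\frac{1}{1-s}\left(\frac{|\Xi_j|^2}{Z}-\frac{|\partial_ju|^2}{u}\right)\;.
\end{equation}
Hence, there are $a_m,c_m\ge0$ such that for any $s$
\begin{equation}\label{eq:Js}
J_s(u)=n\,a_m\;,\quad J_s(\sigma)=n\left(a_m+\frac{c_m}{1-s}\right)\;,\quad n\,(a_m+c_m)=\frac{1}{Z}\int\sum_j|\Xi_j|^2\dd\mu\;.
\end{equation}

\emph{Curvature.}
Holomorphy also gives
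\begin{equation}
\partial_jv=\langle\Psi|D_j\Psi\rangle\;,\qquad\Delta v=4\sum_j|D_j\Psi|^2-v\,\Delta\varphi\;.
\end{equation}
Expanding the square and integrating the cross term by parts,
\begin{align}
\int\sum_j\left|\eta\,D_j\Psi+(\partial_j\eta)\,\Psi\right|^2\mathrm{d}\mu&=\int\Big(\eta^2\sum_j|D_j\Psi|^2-\frac{\eta^2}{4}\,\Delta v+|\partial\eta|^2v\Big)\mathrm{d}\mu\nonumber\\
&=\int\left(\frac{\eta^2}{4}\,\Delta\varphi+|\partial\eta|^2\right)v\dd\mu\le n\,b+\frac{1}{m^2}\;.
\end{align}
The remaining term $(\partial\eta)\,\Psi$ of $\Xi$ has $L^2$ norm at most $1/m$.
Therefore, along a subsequence,
\begin{equation}\label{eq:ac}
a_m\to a\;,\qquad c_m\to c\;,\qquad a+c\le b\;.
\end{equation}

\emph{Conclusion.}
We put
\begin{equation}
N:=\frac{b-a}{a+1/\tau(t)}\ge0\;,\qquad w:=\frac{W(\hat\rho)-\delta(t)}{n}-1+\ln\left(b+\frac{1}{\tau(t)}\right)\;.
\end{equation}
We apply Theorem \ref{thm:fisher} to $u_m$ and to $\sigma^{(m)}$, and compute the integral over $s$ with \eqref{eq:gint} and \eqref{eq:Js}.
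From \eqref{eq:limits} and \eqref{eq:ac}, the limits of the two inequalities give
\begin{subequations}\label{eq:two}
\begin{align}
w&\ge\ln(N+1)\;,\label{eq:first}\\
w&\ge\ln(N+1)-g(N)+S(\hat\rho)/n\;.\label{eq:second}
\end{align}
\end{subequations}
In particular, $S(\hat\rho)=n\,g(E)$ for some finite $E$, and the claim \eqref{eq:main} reads $w\ge\ln(E+1)$.
If $N\ge E$, it follows from \eqref{eq:first}.
If $N<E$, it follows from \eqref{eq:second}, because $g(N)-\ln(N+1)=N\ln(1+1/N)$ is strictly increasing.
\end{proof}
\end{thm}

\section{Gaussian optimizers for weighted Fock spaces}\label{sec:flat}
We will need the equality cases of the Euclidean logarithmic Sobolev inequality.

\begin{thm}[logarithmic Sobolev inequality \cite{carlen2,ll}]\label{thm:lsi}
Any probability density $u$ on $\mathbb{C}^n$ with $\sqrt u\in W^{1,2}$ satisfies
\begin{equation}\label{eq:lsi}
H(u)\ge n-n\ln\left(\frac1n\int\left|\nabla\sqrt u\right|^2\mathrm{d}\mu\right)\;,
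\end{equation}
with equality if and only if $u(z)=a^ne^{-a|z-z_0|^2}$ for some $a>0$ and $z_0\in\mathbb{C}^n$.
\end{thm}

We can now minimize the Wehrl entropy over both the state and the weight.

\begin{thm}[weighted Fock spaces have Gaussian optimizers]\label{thm:flat}
Let $\varphi:\mathbb{C}^n\to\mathbb{R}$ be smooth with $\Delta\varphi\le4n$.
Then, for any state $\hat\rho$ on $\mathcal{H}_\varphi$
\begin{equation}\label{eq:flat}
W(\hat\rho)\ge n\left(\ln\left(g^{-1}\left(S(\hat\rho)/n\right)+1\right)+1\right)\;.
\end{equation}
Let $S(\hat\rho)=n\,g(E)<\infty$.
Then equality holds if and only if $\varphi(z)=|z-z_0|^2+2\,\mathrm{Re}\,\xi(z)$ for some $z_0\in\mathbb{C}^n$ and some entire function $\xi$, and the unitary operator $\psi\mapsto(e^{-\xi}\psi)(\,\cdot+z_0)$ onto $\mathcal{H}_{|z|^2}$ sends $\hat\rho$ to $\hat\omega_E^{\otimes n}$.
\begin{proof}
The inequality is Theorem \ref{thm:main} with $b=1$ and $t\to\infty$.
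The states in the claim achieve equality by \eqref{eq:thermal}.

Conversely, let us assume equality.
The number $a$ in \eqref{eq:ac} does not depend on $t$, and is positive by \eqref{eq:first} since $W(\hat\rho)$ is finite.
For $t\to\infty$, Eqs. \eqref{eq:two} then hold with $N=1/a-1$ and $w=\ln(E+1)$.
They imply $N\le E$ and $N\ge E$, respectively.
Hence $a=1/(E+1)$ and $W(\hat\rho)=n-n\ln a$.

We have $\sqrt{u_m}\to\sqrt{Q_{\hat\rho}}$ in $L^2$, and $\int|\nabla\sqrt{u_m}|^2\dd\mu=n\,a_m$.
By weak lower semicontinuity, $\sqrt{Q_{\hat\rho}}\in W^{1,2}$ and $\int|\nabla\sqrt{Q_{\hat\rho}}|^2\dd\mu\le n\,a$.
Thus $Q_{\hat\rho}$ saturates \eqref{eq:lsi}, and
\begin{equation}\label{eq:Qgauss}
Q_{\hat\rho}(z)=a^n\,e^{-a|z-z_0|^2}\;.
\end{equation}

The proof of Theorem \ref{thm:main} uses $b$ only through the bound $\limsup_m\int\eta_m^2v_m\,\Delta\varphi\dd\mu\le4nb$.
If $\Delta\varphi<4n$ somewhere, this bound holds with some $b<1$, by Fatou's lemma and since $Q_{\hat\rho}>0$.
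Then \eqref{eq:flat} would be strict.
Hence $\Delta\varphi=4n$ everywhere.

The smooth function $\varphi+\ln Q_{\hat\rho}=\ln\sum_kp_k|\psi_k|^2$ is plurisubharmonic and has constant Laplacian.
Its complex Hessian is positive semidefinite with constant trace, hence bounded, and its entries are harmonic.
By Liouville's theorem it is constant.
From \eqref{eq:Qgauss}, the complex Hessian of $\varphi$ is then a constant matrix $\Gamma>0$ with trace $n$.

A linear change of coordinates turns $\Gamma$ into the identity, preserves $S(\hat\rho)$ and adds $\ln\det\Gamma$ to $W(\hat\rho)$.
Applying \eqref{eq:flat} in the new coordinates gives $\det\Gamma\ge1$.
By the inequality between the arithmetic and geometric means, $\Gamma$ is the identity.
Then $\varphi-|z-z_0|^2$ is pluriharmonic, and equals $2\,\mathrm{Re}\,\xi$ with $\xi$ entire.
By \eqref{eq:Qgauss}, the image of $\hat\rho$ under the unitary operator in the claim has the Husimi function \eqref{eq:thermal}, hence it is $\hat\omega_E^{\otimes n}$.
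\end{proof}
\end{thm}

\section{Sharp bounds on K\"ahler manifolds}\label{sec:kahler}
If $\mathrm{Ric}\ge0$, the asymptotic volume ratio of $M$ is
\begin{equation}
\theta:=\lim_{r\to\infty}n!\;\mu(B_r)/r^{2n}\in[0,1]\;,
\end{equation}
where $B_r$ is the geodesic ball of radius $r$ around a fixed point.

\begin{thm}[nonnegative Ricci curvature]\label{thm:ricci}
Let $M$ be a connected complete K\"ahler manifold with $\mathrm{Ric}\ge0$ and $\theta>0$, and let $L$ satisfy $\Delta\varphi\le4nb$ with $b>0$.
Then, for any state $\hat\rho$ on $\mathcal{H}_L$
\begin{equation}
W(\hat\rho)\ge n\,f\left(S(\hat\rho)/n\right)-n\ln b+\ln\theta\;.
\end{equation}
On any such manifold, $\ln\theta$ is the largest constant for which this holds for all $b$, $L$ and $\hat\rho$.
\begin{proof}
Balogh, Krist\'aly and Tripaldi proved that the inequality \eqref{eq:lsi} holds on $M$ with $\ln\theta$ added to its right-hand side (\cite{bkt}, Theorem 1.1 with $p=2$).
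The integrated Li--Yau inequality \cite{ly} states that $\int|\nabla\sqrt{h_t(x,\cdot)}|^2\dd\mu\le n/t$.
Hence $\delta(t)\ge\ln\theta$, and the inequality follows from Theorem \ref{thm:main} with $K=0$ and $t\to\infty$.

For the optimality, let $r$ be the distance from a fixed point and $\varphi_0:=P_1r^2$.
The Laplacian comparison theorem gives $P_tr^2\le r^2+nt$.
Then $P_t\varphi_0\le\varphi_0+nt$, and $\Delta\varphi_0\le4n$.
The same estimate for the distance from $x$, with the triangle inequality in $L^2(h_1(x,\cdot)\dd\mu)$, gives $|\sqrt{\varphi_0(x)}-r(x)|\le\sqrt n$.
Hence $\mu\{\varphi_0\le y\}\sim\theta\,y^n/n!$ for $y\to\infty$, and for $b\to0$
\begin{equation}
\int e^{-b\varphi_0}\dd\mu\sim\theta\,b^{-n}\;,\qquad\int b\,\varphi_0\,e^{-b\varphi_0}\dd\mu\sim n\,\theta\,b^{-n}\;.
\end{equation}
The normalized constant section of the trivial bundle with weight $b\,\varphi_0$ then has $S=0$ and $W+n\ln b\to n+\ln\theta$.
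\end{proof}
\end{thm}

Let now $M$ be compact.
The bundle $L$ is called prequantum if its curvature is the K\"ahler form, i.e.\ $\partial_j\bar\partial_l\varphi=\delta_{jl}$ in our coordinates.
The power $L^{\otimes k}$ describes the system with Planck constant $1/k$.

\begin{thm}[Gaussian optimizers in the semiclassical limit]\label{thm:compact}
Let $M$ be a compact connected K\"ahler manifold with a prequantum line bundle $L$.
There is a constant $C$ depending only on $M$ such that, for any $k\ge1$ and any state $\hat\rho$ on $\mathcal{H}_{L^{\otimes k}}$,
\begin{equation}\label{eq:compact}
W(\hat\rho)+n\ln k\ge n\,f\left(S(\hat\rho)/n\right)-C/\sqrt k\;.
\end{equation}
Moreover, for any fixed $0\le S<\infty$
\begin{equation}\label{eq:semicl}
\lim_{k\to\infty}\;\inf_{S(\hat\rho)=S}\left(W(\hat\rho)+n\ln k\right)=n\,f(S/n)\;.
\end{equation}
\begin{proof}
Let $r$ be the distance between $x$ and $y$.
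For small $t$ we have, uniformly in a neighborhood of the diagonal,
\begin{equation}
h_t(x,y)=t^{-n}\,e^{-r^2/t}\left(1+O(r^2+t)\right)\;,
\end{equation}
while outside this neighborhood $h_t=O(e^{-c/t})$ for some $c>0$ (\cite{hsu}, Chapter 5).
Integration in normal coordinates gives $\delta(t)=O(t)$ for $0<t\le1$.
Since $\tau(t)\ge t$, Theorem \ref{thm:main} with $b=k$ and $t=1/\sqrt k$ gives \eqref{eq:compact}.

For the upper bound in \eqref{eq:semicl} we use peak sections \cite{tian}.
Let $\hat\rho_0=\sum_\nu p_\nu|\nu\rangle\langle\nu|$ be an $n$-mode oscillator state of finite rank, diagonal in the Fock basis.
Near a point of $M$ we choose coordinates with Euclidean metric at the origin, and a frame with $\varphi=|z|^2+O(|z|^3)$.
Let $\chi$ be a cutoff equal to one near the origin and supported where $\varphi\ge|z|^2/2$.
The smooth sections
\begin{equation}
\zeta_\nu:=\chi\,k^{(n+|\nu|)/2}\,z^\nu/\sqrt{\nu!}
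\end{equation}
of $L^{\otimes k}$ have $\|\bar\partial\zeta_\nu\|=O(e^{-ck})$ for some $c>0$, and their Gram matrix tends to the identity.
For large $k$, H\"ormander's estimate \cite{hormander,tian} bounds the distance of any smooth section $\zeta$ from $\mathcal{H}_{L^{\otimes k}}$ by a fixed multiple of $\|\bar\partial\zeta\|$.
Hence, there are holomorphic sections $\psi_\nu$ with $\|\psi_\nu-\zeta_\nu\|=O(e^{-ck})$.
We apply to both families the same matrix, tending to the identity, that makes the $\psi_\nu$ orthonormal.

The state $\hat\rho_k:=\sum_\nu p_\nu|\psi_\nu\rangle\langle\psi_\nu|$ has the entropy of $\hat\rho_0$.
Its Husimi function is exponentially close in $L^1$ to $Q_k':=\sum_\nu p_\nu|\zeta_\nu|^2e^{-k\varphi}$.
Both functions are $O(k^n)$, the former by the mean value inequality on balls of radius $1/\sqrt k$.
On this range, $x\ln x$ is $\frac12$-H\"older with a constant polynomial in $k$, hence $W(\hat\rho_k)-H(Q_k')\to0$.
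The functions $k^{-n}Q_k'(z/\sqrt k)$ tend to $Q_{\hat\rho_0}(z)$ and are bounded by a fixed polynomial times $e^{-|z|^2/2}$.
By dominated convergence, $W(\hat\rho_k)+n\ln k\to W(\hat\rho_0)$.

Finally, let $p$ be the product of $n$ equal truncated geometric distributions, each with entropy $S/n$ and mean $E'$.
Since Gaussian densities maximize the entropy for a given second moment, $W(\hat\rho_0)\le n\,(\ln(E'+1)+1)$.
When the truncation is removed, $E'\to g^{-1}(S/n)$, and \eqref{eq:semicl} follows.
\end{proof}
\end{thm}

\section{Majorization and thinning}\label{sec:maj}
In this section $M=\mathbb{C}$, and we prescribe the whole spectrum $p_0\ge p_1\ge\ldots$ of the state.
We define
\begin{equation}
F_r(\hat\rho):=\sum_{k<r}p_k\;,\qquad\hat\rho^\downarrow:=\sum_kp_k\,|k\rangle\langle k|\;,
\end{equation}
where $\hat\rho^\downarrow$ is a state of one oscillator, called passive.
A state majorizes another if each of its sums $F_r$ is at least as large.

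\begin{defn}[amplifier with a weight]
For $\epsilon\ge0$, let $\Phi_\epsilon$ be the quantum channel from $\mathcal{H}_\varphi$ to $\mathcal{H}_{\varphi+\epsilon|z|^2}$ with Kraus operators
\begin{equation}
\hat M_l\,\psi:=\sqrt{\epsilon^l/l!}\;z^l\,\psi\;,\qquad l\ge0\;.
\end{equation}
\end{defn}

Since $\sum_l\epsilon^l|z|^{2l}/l!=e^{\epsilon|z|^2}$, this map preserves the Husimi function, and hence the trace.
In particular, $\Phi_{\epsilon'}\circ\Phi_\epsilon=\Phi_{\epsilon+\epsilon'}$.
For $\varphi=|z|^2$ and after a rescaling of $z$, the channel $\Phi_{\kappa-1}$ is the quantum-limited Gaussian amplifier $\mathcal{A}_\kappa$, which sends $k$ photons to $k+l$ photons with probability $\binom{k+l}{k}(\kappa-1)^l/\kappa^{k+l+1}$.

For $\varphi=|z|^2$ the next theorem is known \cite{passive,dp}.
From Ref. \cite{passive} we take the idea of following the sums $F_r$ along a semigroup, and from Refs. \cite{ls,dp} the idea of recovering the Husimi function from infinite amplification.

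\begin{thm}[majorization under a curvature bound]\label{thm:maj}
Let $\varphi:\mathbb{C}\to\mathbb{R}$ be smooth with $\Delta\varphi\le4$, and let $\hat\rho$ be a state on $\mathcal{H}_\varphi$.
Then $\mathcal{A}_\kappa(\hat\rho^\downarrow)$ majorizes $\Phi_{\kappa-1}(\hat\rho)$ for any $\kappa\ge1$.
Moreover, for any measurable $\Omega\subset\mathbb{C}$ with $\mu(\Omega)=a<\infty$ and any continuous convex $\gamma:[0,1]\to\mathbb{R}$ with $\gamma(0)=0$,
\begin{equation}\label{eq:maj}
\int_\Omega Q_{\hat\rho}\dd\mu\le\int_{|z|^2\le a}Q_{\hat\rho^\downarrow}\dd\mu\;,\qquad\int\gamma(Q_{\hat\rho})\dd\mu\le\int\gamma(Q_{\hat\rho^\downarrow})\dd\mu\;.
\end{equation}
\begin{proof}
\emph{One step.}
We first consider any weight with $\Delta\varphi\le4b$, $b>0$, and put $\lambda:=b/(b+\epsilon)$.
We write $\hat\rho=\sum_{m\ge1}(p_{m-1}-p_m)\,\hat\Pi_m$, where $\hat\Pi_m$ projects onto the first $m$ eigenvectors.
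Let $\hat\Pi$ be a projector of rank at most $r$, with $r\ge1$.
The quantity $\Tr[\hat\Pi\,\Phi_\epsilon(\hat\Pi_m)]$ is at most $m$ by trace preservation, and at most $\lambda r$ by Lemma \ref{lem:mean} of Appendix \ref{app}.
We use the first bound for $m<r$ and the second for $m\ge r$, and get
\begin{equation}\label{eq:step}
F_r(\Phi_\epsilon(\hat\rho))\le F_r(\hat\rho)-(1-\lambda)\,r\,p_{r-1}\;.
\end{equation}
Let $T_\lambda(r)$ be the thinning of $r$, i.e.\ the number of particles left when each of $r$ particles is kept independently with probability $\lambda$.
Exactly one particle is lost with probability at most $(1-\lambda)r$, and more than one with probability at most $(1-\lambda)^2r^2$.
Since $0\le F_r\le1$, \eqref{eq:step} implies
\begin{equation}\label{eq:step2}
F_r(\Phi_\epsilon(\hat\rho))\le\mathbb{E}\,F_{T_\lambda(r)}(\hat\rho)+(1-\lambda)^2r^2\;,\qquad r\ge0\;.
\end{equation}

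\emph{Iteration.}
We split $\Phi_{\kappa-1}$ into $m$ steps, where the $j$-th step raises $b$ from $\kappa^{(j-1)/m}$ to $\kappa^{j/m}$.
Each step has $\lambda=\kappa^{-1/m}$.
Thinnings never increase $r$, and their parameters multiply under composition.
Iterating \eqref{eq:step2} then gives a total error of at most $m\,(1-\kappa^{-1/m})^2r^2$, which vanishes for $m\to\infty$.
Hence
\begin{equation}\label{eq:thin}
F_r(\Phi_{\kappa-1}(\hat\rho))\le\mathbb{E}\,F_{T_{1/\kappa}(r)}(\hat\rho)=\sum_kp_k\;\mathbb{P}\left(T_{1/\kappa}(r)>k\right)\;.
\end{equation}
The photon number of $\mathcal{A}_\kappa(|k\rangle\langle k|)$ is distributed as the number of Bernoulli trials with parameter $1/\kappa$ that precede the $(k+1)$-th success.
The right-hand side of \eqref{eq:thin} is then the probability that $\mathcal{A}_\kappa(\hat\rho^\downarrow)$ has fewer than $r$ photons.
This is at most $F_r(\mathcal{A}_\kappa(\hat\rho^\downarrow))$, and the first claim follows.

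\emph{Infinite amplification.}
Let $\hat\Theta$ be the compression to $\mathcal{H}_{\varphi+(\kappa-1)|z|^2}$ of the indicator function of $\Omega$.
We have $0\le\hat\Theta\le\hat{\mathbb{I}}$, and $\Tr\hat\Theta\le\kappa a$ by the pointwise bound of Lemma \ref{lem:mean}.
Then
\begin{equation}
\int_\Omega Q_{\hat\rho}\dd\mu=\Tr\left[\hat\Theta\,\Phi_{\kappa-1}(\hat\rho)\right]\le F_{\lceil\kappa a\rceil}\left(\Phi_{\kappa-1}(\hat\rho)\right)\;.
\end{equation}
For $\kappa\to\infty$, $T_{1/\kappa}(\lceil\kappa a\rceil)$ converges in law to a Poisson variable with mean $a$.
This variable exceeds $k$ with probability
\begin{equation}
\int_0^a\frac{y^ke^{-y}}{k!}\dd y=\int_{|z|^2\le a}Q_{|k\rangle\langle k|}\dd\mu\;,
\end{equation}
and the first inequality in \eqref{eq:maj} follows from \eqref{eq:thin}.

Both Husimi functions take values in $[0,1]$ by Lemma \ref{lem:mean}.
The choice $\Omega=\{Q_{\hat\rho}>y\}$ gives the second inequality for $\gamma(x)=(x-y)_+$, $y>0$, and for linear $\gamma$ it is an equality.
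It then holds for any piecewise linear convex $\gamma$, and in general by monotone approximation from above.
\end{proof}
\end{thm}

\begin{cor}[eigenvalue sums and output entropy]
Let $\varphi:\mathbb{C}\to\mathbb{R}$ be smooth with $\Delta\varphi\le4$.
Let $\lambda_0\ge\lambda_1\ge\ldots$ be the eigenvalues of the compression to $\mathcal{H}_\varphi$ of the indicator function of a set with finite measure $a$.
Then, for any $r\ge1$, any $\kappa\ge1$ and any state $\hat\rho$ on $\mathcal{H}_\varphi$
\begin{equation}
\sum_{k<r}\lambda_k\le\sum_{k<r}\int_0^a\frac{y^ke^{-y}}{k!}\dd y\;,\qquad S\left(\Phi_{\kappa-1}(\hat\rho)\right)\ge g\left(\kappa\,g^{-1}(S(\hat\rho))+\kappa-1\right)\;.
\end{equation}
For $\varphi=|z|^2$, equality is achieved by discs and by thermal Gaussian states, respectively.
\begin{proof}
For the first inequality we can assume $r\le\dim\mathcal{H}_\varphi$, and we apply \eqref{eq:maj} to the uniform mixture of the first $r$ eigenvectors.
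The second inequality is known for $\mathcal{A}_\kappa$ \cite{onemode}, and Theorem \ref{thm:maj} gives $S(\Phi_{\kappa-1}(\hat\rho))\ge S(\mathcal{A}_\kappa(\hat\rho^\downarrow))$.
For $\varphi=|z|^2$, the compression associated to a centered disc is diagonal in the Fock basis, and $\mathcal{A}_\kappa(\hat\omega_E)=\hat\omega_{\kappa E+\kappa-1}$.
\end{proof}
\end{cor}

For the Gaussian weight, the first inequality is due to Nicola and Tilli for $r=1$ \cite{nt}, and Abreu deduced it from Ref. \cite{dp} for any $r$ \cite{abreu1}.

\section{Conclusions}\label{sec:concl}
Theorem \ref{thm:flat} shows that thermal Gaussian states remain optimal when the competitors include all the states of all the Fock spaces with a smooth weight satisfying $\Delta\varphi\le4n$.
Theorems \ref{thm:ricci} and \ref{thm:compact} show that the same function $f$ governs curved phase spaces.
In one dimension, Theorem \ref{thm:maj} extends the comparison to the whole spectrum and to the amplifier.

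Two problems are not settled by these results.
The first is the output entropy bound for the amplifier with a generic weight and $n\ge2$.
The second is the exact constrained minimum on a compact manifold at fixed Planck constant, for which we have proven only a lower bound and the semiclassical limit.

\appendix
\section{}\label{app}
The first Lemma is a K\"ahler version of the dimensional gradient bounds of Refs. \cite{bl,bgg}.
For $(1,0)$-forms the complex dimension $n$ replaces the real dimension $2n$, and this is what makes Theorem \ref{thm:flat} sharp.

\begin{lem}\label{lem:forms}
Let $\alpha$ be a smooth compactly supported $(1,0)$-form, and let $\alpha_t:=e^{-t\Box/4}\alpha$, where $\Box\ge0$ is the Hodge Laplacian.
Then $\alpha_t$ is a $(1,0)$-form, $\dv\alpha_t=P_t\dv\alpha$, and
\begin{equation}
|\alpha_t|^2+\frac{\tau(t)}{n}\,|\dv\alpha_t|^2\le e^{Kt}\,P_t|\alpha|^2\;.
\end{equation}
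\begin{proof}
We use the following standard facts on complete manifolds with $\mathrm{Ric}\ge-2K$ \cite{strichartz,bakry}.
The operator $\Box$ is essentially self-adjoint, its heat flow commutes with the codifferential, and $|\alpha_t|\le e^{Kt/2}P_t|\alpha|$.
On a K\"ahler manifold $\Box$ preserves the type of forms, and on $(1,0)$-forms $\dv$ is a multiple of the codifferential.
This gives the first two claims.

From the Bochner formula and the Cauchy--Schwarz inequality,
\begin{align}
\left(\partial_t-\frac\Delta4\right)|\alpha_t|^2&=-\sum_j\left(|\nabla_j\alpha_t|^2+|\nabla_{\bar\jmath}\,\alpha_t|^2\right)-\frac12\langle\alpha_t,\mathrm{Ric}\,\alpha_t\rangle\nonumber\\
&\le-\frac{|\dv\alpha_t|^2}{n}+K\,|\alpha_t|^2\;.
\end{align}
Moreover, $(\partial_t-\Delta/4)|\dv\alpha_t|^2\le0$, and the derivative of $e^{-Kt}\tau(t)$ is $e^{-Kt}$.
Hence
\begin{equation}
e^{-Kt}\left(|\alpha_t|^2+\frac{\tau(t)}{n}\,|\dv\alpha_t|^2\right)
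\end{equation}
is a subsolution of the heat equation with initial value $|\alpha|^2$, and it is bounded on bounded time intervals.
The claim follows from the maximum principle, which holds for bounded subsolutions when the Ricci curvature is bounded below \cite{dodziuk}.
\end{proof}
\end{lem}

\begin{lem}\label{lem:debruijn}
For any compactly supported matrix-valued density $\sigma$ and any $t>0$
\begin{equation}
H(\sigma_t)\le H(\sigma)+\int_0^t\int_0^1J_s(\sigma_{t'})\dd s\dd t'\;.
\end{equation}
\begin{proof}
For $\epsilon>0$, let
\begin{equation}
\gamma_\epsilon(x):=\int_0^x\left(1+\ln(y+\epsilon)\right)\mathrm{d}y\;,\qquad H_\epsilon(\sigma):=-\int\Tr\gamma_\epsilon(\sigma)\dd\mu\;.
\end{equation}
The curve $\sigma_t$ is uniformly bounded, lies in $W^{1,2}$, and is continuously differentiable in $L^1$ and in $L^2$.
Its derivative $\Delta\sigma_t/4$ has zero integral.
Since $\ln(1+\sigma_t/\epsilon)\in W^{1,2}$ and $M$ is complete, we can integrate by parts:
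\begin{align}
\frac{\mathrm{d}}{\mathrm{d}t}H_\epsilon(\sigma_t)&=-\frac14\int\Tr\left[\ln(1+\sigma_t/\epsilon)\,\Delta\sigma_t\right]\mathrm{d}\mu\nonumber\\
&=\int\sum_{j,k,l}\left|(\partial_j\sigma_t)_{kl}\right|^2\,\frac{\ln(a_k+\epsilon)-\ln(a_l+\epsilon)}{a_k-a_l}\dd\mu\nonumber\\
&=\int_0^1\int\sum_{j,k,l}\frac{\left|(\partial_j\sigma_t)_{kl}\right|^2}{s\,a_k+(1-s)\,a_l+\epsilon}\dd\mu\dd s\le\int_0^1J_s(\sigma_t)\dd s\;.
\end{align}
Here the $a_k$ are the eigenvalues of $\sigma_t$ at the given point, the entries refer to its eigenbasis, and the difference quotient is a derivative when $a_k=a_l$.
We integrate in time.
Since $-\gamma_\epsilon(x)$ increases to $-x\ln x$ for $\epsilon\downarrow0$, the claim follows by monotone convergence.
\end{proof}
\end{lem}

\begin{lem}\label{lem:mean}
Let $\varphi:\mathbb{C}\to\mathbb{R}$ be smooth with $\Delta\varphi\le4b$, $b>0$.
Then, for any $\psi\in\mathcal{H}_\varphi$, $z_0\in\mathbb{C}$ and $\epsilon>0$
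\begin{equation}
|\psi(z_0)|^2e^{-\varphi(z_0)}\le b\,\|\psi\|^2\;,\qquad\sum_l\hat M_l\hat M_l^\dag\le\frac{b}{b+\epsilon}\;\hat{\mathbb{I}}\;.
\end{equation}
\begin{proof}
The function $|\psi(z)|^2e^{b|z-z_0|^2-\varphi(z)}$ is subharmonic, since its logarithm is.
The first claim is its mean value inequality for the probability density $b\,e^{-b|z-z_0|^2}$.

Let $\lambda:=b/(b+\epsilon)$.
The second claim is equivalent to
\begin{equation}\label{eq:row}
\Big\|\sum_l\hat M_l\psi_l\Big\|^2\le\lambda\sum_l\|\psi_l\|^2
\end{equation}
for any finite sequence $\psi_l\in\mathcal{H}_\varphi$.
The function
\begin{equation}
U(z,w):=\Big|\sum_l\sqrt{\epsilon^l/l!}\;w^l\,\psi_l(z)\Big|^2\,e^{b|z|^2-\varphi(z)}
\end{equation}
is plurisubharmonic on $\mathbb{C}^2$, since its logarithm is.
We make the change of variables $z=x+(1-\lambda)y$, $w=x-\lambda y$, which preserves the measure, and use the mean value inequality in $y$:
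\begin{align}
\sum_l\|\psi_l\|^2&=\epsilon\iint U(z,w)\,e^{-b|z|^2-\epsilon|w|^2}\dd\mu(z)\dd\mu(w)\nonumber\\
&=\epsilon\iint U\left(x+(1-\lambda)y,\,x-\lambda y\right)e^{-(b+\epsilon)|x|^2-\epsilon\lambda|y|^2}\dd\mu(y)\dd\mu(x)\nonumber\\
&\ge\frac1\lambda\int U(x,x)\,e^{-(b+\epsilon)|x|^2}\dd\mu(x)\;.
\end{align}
The last integral is the left-hand side of \eqref{eq:row}.
\end{proof}
\end{lem}

\begin{thebibliography}{99}
\bibitem{wehrl} A. Wehrl, On the relation between classical and quantum-mechanical entropy, Rep. Math. Phys. \textbf{16} (1979).
\bibitem{lieb} E. H. Lieb, Proof of an entropy conjecture of Wehrl, Commun. Math. Phys. \textbf{62} (1978).
\bibitem{dp} G. De Palma, The Wehrl entropy has Gaussian optimizers, arXiv:1703.02552.
\bibitem{dtg} G. De Palma, D. Trevisan and V. Giovannetti, Multimode Gaussian optimizers for the Wehrl entropy and quantum Gaussian channels, arXiv:1705.00499.
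\bibitem{epni} OpenAI, The entropy photon-number inequality, preprint (2026), github.com/openai/math.
\bibitem{bm} S. Beigi and H. Mehrabi, From qubit tensorization to Gaussian optimizers in bosonic systems, arXiv:2610.28902.
\bibitem{ac} Y. Aharonov and A. Casher, Ground state of a spin-1/2 charged particle in a two-dimensional magnetic field, Phys. Rev. A \textbf{19} (1979).
\bibitem{ls} E. H. Lieb and J. P. Solovej, Proof of an entropy conjecture for Bloch coherent spin states and its generalizations, Acta Math. \textbf{212} (2014).
\bibitem{kulikov} A. Kulikov, Functionals with extrema at reproducing kernels, Geom. Funct. Anal. \textbf{32} (2022).
\bibitem{knot} A. Kulikov, F. Nicola, J. Ortega-Cerd\`a and P. Tilli, A monotonicity theorem for subharmonic functions on manifolds, arXiv:2212.14008.
\bibitem{carlen1} E. A. Carlen, Some integral identities and inequalities for entire functions and their application to the coherent state transform, J. Funct. Anal. \textbf{97} (1991).
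\bibitem{luo} S. Luo, A simple proof of Wehrl's conjecture on entropy, J. Phys. A \textbf{33} (2000).
\bibitem{nt} F. Nicola and P. Tilli, The Faber--Krahn inequality for the short-time Fourier transform, Invent. Math. \textbf{230} (2022).
\bibitem{abreu1} L. D. Abreu, The isoperimetric inequality for the Ky Fan norm, arXiv:2607.28376.
\bibitem{abreu2} L. D. Abreu, Isospectral majorization and isoperimetric inequalities for coherent states on the Bloch sphere, arXiv:2608.12248.
\bibitem{stam} A. J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, Inf. Control \textbf{2} (1959).
\bibitem{efr} S. Y. Efroimovich, Information contained in a sequence of observations, Probl. Inf. Transm. \textbf{15} (1979).
\bibitem{ks} R. K\"onig and G. Smith, The entropy power inequality for quantum systems, IEEE Trans. Inf. Theory \textbf{60} (2014).
\bibitem{dh} G. De Palma and S. Huber, The conditional entropy power inequality for quantum additive noise channels, J. Math. Phys. \textbf{59} (2018).
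\bibitem{glmm} W. G\'orecki, X. Lu, C. Macchiavello and L. Maccone, Mutual information bounded by Fisher information, arXiv:2403.10248.
\bibitem{ly} P. Li and S.-T. Yau, On the parabolic kernel of the Schr\"odinger operator, Acta Math. \textbf{156} (1986).
\bibitem{petz} D. Petz, Monotone metrics on matrix spaces, Linear Algebra Appl. \textbf{244} (1996).
\bibitem{lr} A. Lesniewski and M. B. Ruskai, Monotone Riemannian metrics and relative entropy on noncommutative probability spaces, J. Math. Phys. \textbf{40} (1999).
\bibitem{lindblad} G. Lindblad, Expectations and entropy inequalities for finite quantum systems, Commun. Math. Phys. \textbf{39} (1974).
\bibitem{carlen2} E. A. Carlen, Superadditivity of Fisher's information and logarithmic Sobolev inequalities, J. Funct. Anal. \textbf{101} (1991).
\bibitem{ll} E. H. Lieb and M. Loss, \emph{Analysis}, 2nd ed. (AMS, 2001), Theorem 8.14.
\bibitem{bkt} Z. M. Balogh, A. Krist\'aly and F. Tripaldi, Sharp log-Sobolev inequalities in $\mathsf{CD}(0,N)$ spaces with applications, arXiv:2210.15774.
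\bibitem{hsu} E. P. Hsu, \emph{Stochastic Analysis on Manifolds} (AMS, 2002).
\bibitem{tian} G. Tian, On a set of polarized K\"ahler metrics on algebraic manifolds, J. Differential Geom. \textbf{32} (1990).
\bibitem{hormander} L. H\"ormander, $L^2$ estimates and existence theorems for the $\bar\partial$ operator, Acta Math. \textbf{113} (1965).
\bibitem{passive} G. De Palma, D. Trevisan and V. Giovannetti, Passive states optimize the output of bosonic Gaussian quantum channels, IEEE Trans. Inf. Theory \textbf{62} (2016).
\bibitem{onemode} G. De Palma, D. Trevisan and V. Giovannetti, Gaussian states minimize the output entropy of one-mode quantum Gaussian channels, Phys. Rev. Lett. \textbf{118} (2017).
\bibitem{bl} D. Bakry and M. Ledoux, A logarithmic Sobolev form of the Li--Yau parabolic inequality, Rev. Mat. Iberoam. \textbf{22} (2006).
\bibitem{bgg} F. Bolley, I. Gentil and A. Guillin, Dimensional contraction via Markov transportation distance, J. London Math. Soc. \textbf{90} (2014).
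\bibitem{strichartz} R. S. Strichartz, Analysis of the Laplacian on the complete Riemannian manifold, J. Funct. Anal. \textbf{52} (1983).
\bibitem{bakry} D. Bakry, \'Etude des transformations de Riesz dans les vari\'et\'es riemanniennes \`a courbure de Ricci minor\'ee, S\'eminaire de Probabilit\'es XXI (1987).
\bibitem{dodziuk} J. Dodziuk, Maximum principle for parabolic inequalities and the heat flow on open manifolds, Indiana Univ. Math. J. \textbf{32} (1983).
\end{thebibliography}

\end{document}
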